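\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Concentration for Degenerate Incomplete U-statistics\\ over Hypergraphs of Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $X_1,\ldots,X_n$ are independent and $H=(V,E)$ is a hypergraph on $V=\{1,\ldots,n\}$. We study
\[
U=\sum_{e\in E}h_e(X_e),\qquad X_e=(X_i)_{i\in e},
\]
where $|h_e|\le b_e$ and each kernel has conditional mean zero given any $r-1$ of the variables. Let $K_r(q)$ be the largest number of edges that meet one set of $q$ vertices in $r$ or more vertices. We prove that $U\le C_r\{K_r(q)\sum_e b_e^2\}^{1/2}$ with probability at least $1-\ee^{-q}$, and that this is optimal, up to $C_r$, for every hypergraph and every $q\ge r$. The constant depends on $r$ alone, however many variables the kernels use.

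The inequality comes from a higher-order analogue of Shearer's lemma: conditioning on an event of probability $\ee^{-q}$ biases degenerate kernels no more, in mean square, than fixing $q$ suitably chosen random coordinates can. We also bound the remainder of the Hoeffding expansion, at every level and for every design, with constants free of the order.
\end{abstract}

\section{Introduction}\label{sec:Intro}

A U-statistic of order $m$ \citep{hoeffding1948} adds up one symmetric kernel over all $m$-subsets of an i.i.d.\ sample, and an incomplete U-statistic \citep{blom1976} keeps only some of the subsets. \citet{ke2026} studied a general version. The observations $X_1,\ldots,X_n$ are independent with arbitrary laws, the subsets are the edges of an arbitrary hypergraph $H=(V,E)$ on $V=\{1,\ldots,n\}$, and each edge has its own kernel:
\begin{equation}\label{U}
U=\sum_{e\in E}h_e(X_e),\qquad X_e=(X_i)_{i\in e}.
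\end{equation}
By coloring the edges so that each color class consists of independent terms, Ke obtained a tail bound in terms of the chromatic index $\chi'(H)$. When $|h_e|\le b_e$, it reads
\begin{equation}\label{coloring}
\PP\Bigl(U-\EE U>\Bigl\{2q\,\chi'(H)\sum_{e\in E}b_e^2\Bigr\}^{1/2}\Bigr)\le \ee^{-q}.
\end{equation}
The degenerate case was left open there.

We say that a kernel $h$ has {\it rank at least $r$} if
\begin{equation}\label{rank}
\EE[h\mid X_A]=0\qquad\mbox{for all $A\subset V$ with $|A|<r$}.
\end{equation}
The case $r=1$ is centering, and $r=2$ is degeneracy in the usual sense. Our question is what should replace $q\chi'(H)$ in \eqref{coloring} for kernels of rank at least $r$. We want an answer that stays correct when the order $m=\max_e|e|$ is large, as it is for subsampled estimators \citep{song2019} and for designs with large blocks.

Two groups of results bear on this question. The first makes no use of degeneracy. It includes the coloring arguments of \citet{hoeffding1963} and \citet{janson2004}. It also includes the inequality of \citet{finner1992} and its entropy form, Shearer's lemma \citep{chung1986}. These replace $\chi'(H)$ in \eqref{coloring} by the maximum degree, for every $m$ \citep{gavinsky2015,wang2017}.

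The second group uses degeneracy, through decoupling \citep{delapena1999}. It includes the inequalities of \citet{gine2000} and \citet{adamczak2006} for kernels that depend on the indices, and two-sided bounds for chaoses, most recently those of \citet{meller2026}. The constants in these results depend on $m$. Moreover, a kernel of rank $r<m$ must first be split into its Hoeffding components of orders $r,\ldots,m$. These components can be far larger than the kernel itself, so its boundedness is lost. For the first-order (H\'ajek) approximation, bounds explicit in $m$ were given by \citet{song2019} and \citet{ritzwoller2024} for complete or randomly sampled designs. \citet{maurer2022} proved a Bernstein inequality for a single kernel on a fixed design.

We show that the answer is a simple combinatorial quantity:
\begin{equation}\label{K}
K_r(q)=\max_{R\subset V,\ |R|\le q}\ \#\{e\in E:\ |e\cap R|\ge r\}.
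\end{equation}
It is clear why $K_r(q)$ must appear. One can prescribe the values of $q$ random signs at a probability cost of $2^{-q}$, and a kernel of rank $r$ can respond as soon as it contains $r$ of them. Our main theorem says that no other mechanism does better by more than a factor depending on $r$. For Rademacher chaos of order $m=r$, the link between $K_r$ and tail behavior is the theory of combinatorial dimension; see \citet{blei2001} and \citet{bleijanson2004}. That is the closest earlier work. The new point is that the kernels are arbitrary functions of arbitrarily many variables.

The proof conditions on a large deviation and studies the resulting density $g$. If $g=f^2$, then a kernel of rank $r$ on $e$ only couples Hoeffding components of $f$ that together involve $r$ vertices of $e$. This suggests taking for $R$ the union of two independent spectral samples of $f$, in the sense of \citet{benjamini1999}. A similar quadratic form underlies Kikuchi matrices \citep{wein2019}. The difficulty is that these samples can have far more than $q$ elements. We show that they have the right size once $g$ is smoothed. We then undo the smoothing by extrapolating along a sequence of random restrictions. The entropy of $g$ and the variance of the kernel both telescope along this sequence, which is why no factor of $m$, or even of $\log m$, appears.

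Section~\ref{sec:Main} proves the main theorem and applies it to complete, linear and random designs. Section~\ref{sec:Ext} treats kernels that are non-degenerate or unbounded.

\section{New Concentration Inequalities}\label{sec:Main}

Edges may be repeated and may have different sizes, each at least $r$. We write $N=|E|$, and $\Delta_j$ for the largest number of edges containing a given set of $j$ vertices. Thus $\Delta_1$ is the maximum degree. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$ and may change from line to line.

\begin{thm}[Main result]\label{thm:main}
For every $r\ge1$ there is a constant $C_r$ such that the following holds for every hypergraph $H$ and every integer $q\ge r$.
\begin{enumerate}
\item[(a)] If each $h_e$ has rank at least $r$ and $|h_e|\le b_e$, then
\[
\PP\Bigl(U>C_r\Bigl\{K_r(q)\sum_{e\in E}b_e^2\Bigr\}^{1/2}\Bigr)\le \ee^{-q}.
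\]
\item[(b)] If the $X_i$ are uniform random signs, there are such kernels with $\sum_e b_e^2=1$ and
\[
\PP\bigl(U\ge K_r(q)^{1/2}\bigr)\ge 2^{-q}.
\]
\end{enumerate}
\end{thm}

We deduce this from a statement in which the hypergraph plays no role. By a {\it density} we mean a function $g\ge0$ of $X=(X_1,\ldots,X_n)$ with $\EE g=1$.

\begin{thm}[Higher-order Shearer inequality]\label{thm:set}
Let $q\ge r\ge1$ be integers and let $g\le \ee^{q}$ be a density. There is a random set $R\subset V$ with $|R|\le q$ such that, for every $e\subset V$ and every function $h$ of $X_e$ with rank at least $r$ and $|h|\le1$,
\begin{equation}\label{shearer}
(\EE[gh])^2\le C\,\PP(|R\cap e|\ge r).
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\PP(U>t)>\ee^{-q}$, and apply Theorem~\ref{thm:set} to $g=\mathbf 1_{\{U>t\}}/\PP(U>t)$. By Cauchy--Schwarz,
\[
t<\EE[gU]\le C\sum_{e\in E} b_e\,\PP(|R\cap e|\ge r)^{1/2}\le C\Bigl\{K_r(q)\sum_{e\in E}b_e^2\Bigr\}^{1/2}.
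\]
This proves (a). For (b), let $R$ attain the maximum in \eqref{K}. Take $h_e=K_r(q)^{-1/2}\prod_{i\in e\cap R}X_i$ if $|e\cap R|\ge r$, and $h_e=0$ otherwise. Then $U=K_r(q)^{1/2}$ whenever $X_i=1$ for all $i\in R$.
\end{proof}

For $r=1$, Theorem~\ref{thm:set} follows from the usual proof of Shearer's lemma and Pinsker's inequality. For random signs, summing \eqref{shearer} over all monomials of degree $r$ recovers the level-$r$ inequality of \citet{kkl1988}. The theorem also resembles presampling in cryptography \citep{unruh2007}, where a source of high entropy is compared with one that has some coordinates fixed. The error in that comparison grows with the number of coordinates read, whereas \eqref{shearer} does not involve $|e|$.

We need some notation. For $A\subset V$, the operator $M_A$ integrates out the variables $X_A$, and $D_A=\prod_{i\in A}(\mathrm{Id}-M_{\{i\}})$. The orthogonal Hoeffding decomposition is $f=\sum_{S\subset V}f_S$, with $f_S=D_SM_{V\setminus S}f$. Condition \eqref{rank} says that $h_S=0$ for $|S|<r$. A {\it $t$-random} subset contains each element independently with probability $t$. The noise operator is
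\[
T_\rho f=\sum_S\rho^{|S|}f_S .
\]
For $0\le\rho\le1$, it is the average of $M_Bf$ over a $(1-\rho)$-random set $B$, so it does not increase the supremum norm. If $\|f\|_2=1$, the {\it spectral sample} of $f$ is the random set $\cS$ with $\PP(\cS=S)=\|f_S\|_2^2$. It satisfies $\PP(J\subset\cS)=\|D_Jf\|_2^2$. For a density $g$ we write $\Ent(g)=\EE[g\log g]\ge0$.

Besides elementary properties of entropy, we use only the inequality of \citet{bonami1970}: a polynomial $p$ of degree $k$ in independent uniform signs satisfies $\|p\|_s\le(s-1)^{k/2}\|p\|_2$ for $s\ge2$.

The first two lemmas control the size of a spectral sample. In them, constants depend only on $j$.

\begin{lem}\label{lem:cube}
Let $\eps$ be uniform on $\{-1,1\}^V$, and let $\varphi(\eps)>0$ satisfy $\EE\varphi=1$ and $\max\varphi/\min\varphi\le \ee^{\Lambda}$, where $\Lambda\ge1$. Put
\[
\delta_J(\varphi)=\sum_{I\subset J}(-1)^{|I|}\sqrt{u_I},\qquad u_I=\EE[\varphi\mid \eps_i=1\mbox{ for all }i\in I].
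\]
Then $\sum_{|J|=j}\delta_J(\varphi)^2\le C\Lambda^{j-1}\Ent(\varphi)$ for every $j\ge1$.
\end{lem}

\begin{proof}
Write $\eps^B=\prod_{i\in B}\eps_i$ and $\hat\varphi(B)=\EE[\varphi\eps^B]$. Note that $\varphi\le\ee^\Lambda$, $\Ent(\varphi)\le\Lambda$ and $|\hat\varphi(B)|\le1$. We start with two forms of the level-$k$ inequality. For $1\le k\le j$ and $I\subset V$,
\begin{equation}\label{level}
\sum_{|B|=k,\ B\cap I=\emptyset}\hat\varphi(I\cup B)^2\le C\Lambda^k,
\qquad
\sum_{|B|=k}\hat\varphi(B)^2\le C\Lambda^{k-1}\Ent(\varphi).
\end{equation}
Let $p$ be a homogeneous multilinear polynomial of degree $k$ with $\|p\|_2=1$. The H\"older and Bonami inequalities give $\EE[\varphi\eps^Ip]\le\|\varphi\|_{1+1/\Lambda}\|p\|_{1+\Lambda}\le \ee\Lambda^{k/2}$. The first bound follows by duality.

For the second, let $F=\{\varphi>2\}$. Since $\Ent(\varphi)=\EE[\varphi\log\varphi-\varphi+1]$,
\[
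\EE[(\varphi-1)^2;F^c]+\EE[\varphi\log\varphi;F]+\PP(F)\le C\,\Ent(\varphi).
\]
Bonami's inequality provides $\kappa=\kappa(k)>0$ with $\EE[p^2\exp(2\kappa|p|^{2/k})]\le C$. At each point of $F$, either $|p|\le(\kappa^{-1}\log\varphi)^{k/2}$ or $\varphi\le\exp(\kappa|p|^{2/k})$. Hence, by Cauchy--Schwarz,
\begin{align*}
\EE[\varphi p]=\EE[(\varphi-1)p]
&\le \EE[(\varphi-1)^2;F^c]^{1/2}+C\,\EE[\varphi(\log\varphi)^k;F]^{1/2}+C\,\PP(F)^{1/2}\\
&\le C\{\Lambda^{k-1}\Ent(\varphi)\}^{1/2}.
\end{align*}
This proves \eqref{level}.

We now use induction on $j$. Call a nonempty set $B$ {\it large} if $|\hat\varphi(B)|>2^{-j-1}$. By \eqref{level}, there are at most $C\Lambda^{k-1}\Ent(\varphi)$ large sets of size $k\le j$. Fix one of them, $B$. For $I\subset B$, let $\varphi_I$ be the function on $\{-1,1\}^{V\setminus B}$ obtained from $\varphi/u_I$ by setting the signs in $I$ equal to $1$ and averaging over those in $B\setminus I$. It satisfies the assumptions of the lemma, and for $J\supset B$,
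\[
\delta_J(\varphi)=\sum_{I\subset B}(-1)^{|I|}\sqrt{u_I}\,\delta_{J\setminus B}(\varphi_I),\qquad u_I\le2^k.
\]
By the induction hypothesis, or by $\delta_\emptyset=1$ if $k=j$, the sum of $\delta_J(\varphi)^2$ over the $j$-sets $J\supset B$ is at most $C\Lambda^{j-k}$. So the sets $J$ that contain a large set contribute at most $C\Lambda^{j-1}\Ent(\varphi)$.

Suppose $J$ contains no large set. The polynomial $\Phi(z)=\sum_{B\subset J}\hat\varphi(B)\prod_{i\in B}z_i$ then takes values in $[1/2,3/2]$ on $[0,1]^J$, and it equals $u_I$ at the indicator vector of $I$. Therefore $\delta_J(\varphi)=\pm\int_{[0,1]^J}\partial_J\sqrt{\Phi}$, where $\partial_J=\prod_{i\in J}\partial/\partial z_i$. The chain rule gives
\[
|\delta_J(\varphi)|\le C\sum_{\pi}\ \prod_{B\in\pi}\ \sum_{B\subset B'\subset J}|\hat\varphi(B')|,
\]
where $\pi$ runs over the partitions of $J$. Expanding, and discarding redundant factors by $|\hat\varphi|\le1$, we get
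\[
\delta_J(\varphi)^2\le C\sum\hat\varphi(B_1)^2\cdots\hat\varphi(B_s)^2 .
\]
Here the sum is over sequences with union $J$ in which each $B_a$ has $k_a\ge1$ elements outside the earlier sets. Sum over $J$, and fix $k_1,\ldots,k_s$, which add up to $j$. We sum over $B_s,B_{s-1},\ldots,B_1$ in this order. For $a\ge2$, there are at most $2^j$ choices for the intersection of $B_a$ with the earlier sets, so the first bound in \eqref{level} gives a factor $C\Lambda^{k_a}$. For $a=1$, the second gives $C\Lambda^{k_1-1}\Ent(\varphi)$. The product is at most $C\Lambda^{j-1}\Ent(\varphi)$.
\end{proof}

\begin{lem}\label{lem:size}
Let $g$ be a density with $\sup g/\inf g\le\ee^\Lambda$, where $\Lambda\ge1$. Let $\cS$ be the spectral sample of $(T_{1/2}g)^{1/2}$, and let $B$ be a $\frac12$-random subset of $V$. Then, for $j\ge1$,
\[
\EE|\cS|^j\le C\Lambda^{j-1}\,\EE_B\Ent(M_Bg).
\]
\end{lem}

\begin{proof}
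Put $G=T_{1/2}g$. The orthogonal projection $D_J$ annihilates $\sqrt{M_IG}$ for every nonempty $I\subset J$. Hence
\[
\PP(J\subset\cS)=\|D_J\sqrt G\|_2^2\le\Bigl\|\sum_{I\subset J}(-1)^{|I|}\sqrt{M_IG}\Bigr\|_2^2 .
\]
For a fixed $x$, let $\varphi_x(\eps)=M_{\{i:\,\eps_i=1\}}g(x)/G(x)$. This function satisfies the assumptions of Lemma~\ref{lem:cube}, with $u_I=M_IG(x)/G(x)$. Therefore
\begin{align*}
\EE\binom{|\cS|}{j}\le\EE\Bigl[G(X)\sum_{|J|=j}\delta_J(\varphi_X)^2\Bigr]
&\le C\Lambda^{j-1}\EE[G(X)\Ent(\varphi_X)]\\
&=C\Lambda^{j-1}\{\EE_B\Ent(M_Bg)-\Ent(G)\}.
\end{align*}
Finally, $\Ent(G)\ge0$ and $|\cS|^j\le C\sum_{k=1}^j\binom{|\cS|}{k}$.
\end{proof}

The next lemma is where the rank is used.

\begin{lem}\label{lem:form}
Let $\|f\|_2=1$, let $\cS$ be the spectral sample of $f$, and let $\psi$ be a function of $X_e$ with rank at least $r$ and $|\psi|\le1$. Write $p_a(W)=\PP(|\cS\cap W|\ge a)$, and let $Z$ be a $\frac12$-random subset of $e$. Then
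\[
|\EE[f^2\psi]|\le 2\,p_r(e)^{1/2}\bigl\{\|\psi\|_2+p_1(e)^{1/2}\bigr\}
+C\,\EE_Z\sum_{\alpha=1}^{r-1}\bigl\{p_\alpha(Z)\,p_{r-\alpha}(e\setminus Z)\bigr\}^{1/2}.
\]
\end{lem}

\begin{proof}
Integrating out the variables in $e\setminus(S\cup S')$ shows that
\begin{equation}\label{vanish}
\EE[\psi f_Sf_{S'}]=0\qquad\mbox{if }|(S\cup S')\cap e|<r.
\end{equation}
Split $f=f^0+f^{\rm lo}+f^{\rm hi}$ by sorting the components $f_S$ according to whether $|S\cap e|$ is zero, lies in $[1,r-1]$, or is at least $r$. By \eqref{vanish},
\begin{equation}\label{split}
\EE[f^2\psi]=2\,\EE[\psi f^0f^{\rm hi}]+\EE[\psi(2f^{\rm lo}+f^{\rm hi})f^{\rm hi}]+\EE[\psi(f^{\rm lo})^2].
\end{equation}
We have $\|f^{\rm hi}\|_2^2=p_r(e)$ and $\|2f^{\rm lo}+f^{\rm hi}\|_2^2\le4p_1(e)$. Also $\|\psi f^0\|_2\le\|\psi\|_2$, because $f^0$ is independent of $X_e$. This takes care of the first two terms.

For the third, fix $1\le a,a'\le r-1$. Suppose $|S\cap e|=a$, $|S'\cap e|=a'$ and $|(S\cup S')\cap e|=s$. The variable
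\[
Y=|S\cap Z|+|S'\cap(e\setminus Z)|
\]
has the law of $a+a'-s+\mathrm{Bin}(2s-a-a',\frac12)$, whose largest value is $s$. By solving a triangular linear system, we find a function $\theta_{a,a'}$ on $\{0,\ldots,a+a'\}$ that vanishes below $r$ and satisfies $\EE_Z\theta_{a,a'}(Y)=\mathbf 1_{\{s\ge r\}}$ for every possible $s$. It depends only on $a,a',r$, so it is bounded by $C$.

Let $F_{a,\alpha}$ be the sum of the $f_S$ with $|S\cap e|=a$ and $|S\cap Z|=\alpha$. Define $F'_{a,\alpha}$ in the same way with $e\setminus Z$ in place of $Z$. By \eqref{vanish},
\[
\EE[\psi(f^{\rm lo})^2]=\EE_Z\sum_{a,a'=1}^{r-1}\ \sum_{\alpha\le a,\ \alpha'\le a'}\theta_{a,a'}(\alpha+\alpha')\,\EE[\psi F_{a,\alpha}F'_{a',\alpha'}].
\]
Only terms with $\alpha+\alpha'\ge r$ contribute. For these, $1\le\alpha\le r-1$ and $\|F_{a,\alpha}\|_2^2\,\|F'_{a',\alpha'}\|_2^2\le p_\alpha(Z)\,p_{r-\alpha}(e\setminus Z)$. Cauchy--Schwarz finishes the proof.
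\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Since $\EE h=0$, replacing $g$ by $(g+1)/2$ only halves $\EE[gh]$. We may thus assume $\frac12\le g\le\ee^q$, so that $\sup g/\inf g\le\ee^{2q}$. Set $\lambda=2^{-1/(3r)}$.

\medskip\noindent{\it Step 1: the random set.}
For $\ell\ge0$, a {\it restriction of level $\ell$} is a random pair $\omega=(A,y)$. Here $A$ is a $\lambda^\ell$-random subset of $V$, and $y$ is a value of $X_{V\setminus A}$ drawn with density $M_Ag$. Define functions of $X_A$ by
\[
g^\omega=\frac{g(y,\cdot)}{M_Ag(y)},\qquad f^\omega=(T_{1/2}g^\omega)^{1/2}.
\]
Then $g^\omega$ is a density with $\sup g^\omega/\inf g^\omega\le\ee^{2q}$. Let $\cS_\ell$ be obtained by drawing $\omega$ and then a spectral sample of $f^\omega$.

Let $B$ be a $\frac12$-random subset of $A$, and write $\EE_\ell$ for the expectation over $(\omega,B)$. As a subset of $V$, the set $B$ is $\lambda^{\ell+3r}$-random. With $I_\ell=\EE_\ell\Ent(M_Ag)\in[0,q]$, we have $\EE_\ell\Ent(M_Bg^\omega)=I_{\ell+3r}-I_\ell$. Telescoping, and then applying Lemma~\ref{lem:size}, gives
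\begin{equation}\label{budget}
\sum_{\ell\ge0}\EE_\ell\Ent(M_Bg^\omega)\le3rq,
\qquad
\sum_{\ell\ge0}\EE|\cS_\ell|^j\le Cq^j\quad(1\le j\le r).
\end{equation}

For $i\in A$, consider the conditional law of $X_i$ given $(X_k)_{k\in A,\,k<i}$ under the density $M_Bg^\omega$. Let $s_i=s_i(\omega,B)$ be its mean relative entropy with respect to the original law of $X_i$. Put $s_i=0$ for $i\notin A$. As in the proof of Shearer's lemma, the chain rule and convexity give
\begin{equation}\label{chain}
\sum_i s_i=\Ent(M_Bg^\omega),\qquad
\Ent\bigl(\EE[M_Bg^\omega\mid X_{e\cap A}]\bigr)\le\sum_{i\in e}s_i\quad\mbox{for all }e\subset V.
\end{equation}
Define
\[
\tau_i=\sum_{\ell\ge0}\bigl\{\PP(i\in\cS_\ell)+\EE_\ell\min(1,s_i)\bigr\},\qquad \tau(e)=\sum_{i\in e}\tau_i.
\]
Both terms at level $\ell$ are at most $\PP(i\in A)=\lambda^\ell$, so $\tau_i\le L:=2/(1-\lambda)$. By \eqref{budget} and \eqref{chain}, $\tau(V)\le Cq$.

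Let $R^0$ contain each $i$ independently with probability $\tau_i/L$. Let $R'=\bigcup_\ell\cS_\ell$, where the sets $\cS_\ell$ are drawn {\it independently} of each other, and let $R''$ be a copy of $R'$. Take $R^0,R',R''$ independent, and put $\tilde R=R^0\cup R'\cup R''$. For independent $\xi_k\ge0$, expanding the power gives
\[
\EE\Bigl(\sum_k\xi_k\Bigr)^r\le\sum_\pi\prod_{J\in\pi}\sum_k\EE\xi_k^{|J|},
\]
where $\pi$ runs over the partitions of $\{1,\ldots,r\}$. Hence \eqref{budget} and $\tau(V)\le Cq$ imply
\begin{equation}\label{moment}
\EE|\tilde R|^r\le Cq^r.
\end{equation}

The set $\tilde R$ does not depend on $e$ or $h$. We now fix $e$ and $h$ and prove \eqref{shearer} for $\tilde R$. If $\tau(e)>8rL$, then $\EE|R^0\cap e|>8r$, and Chebyshev's inequality gives $\PP(|R^0\cap e|\ge r)\ge\frac12$. Since $|\EE[gh]|\le1$, this case is settled. From now on, $\tau(e)\le8rL$. In particular,
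\begin{equation}\label{light}
\sum_{\ell\ge0}\PP(\cS_\ell\cap e\ne\emptyset)\le C.
\end{equation}

\medskip\noindent{\it Step 2: the variance of the kernel.}
Let $h^\omega=h(y,\cdot)$ and
\[
v_\omega^2=\EE_B\Var(M_Bh^\omega)=\sum_{S\neq\emptyset}2^{-|S|}\|h^\omega_S\|_2^2 .
\]
Here variances and norms refer to the original product law of $X_A$. We claim that
\begin{equation}\label{variance}
\sum_{\ell\ge0}\EE_\ell v_\omega^2\le C.
\end{equation}
Fix $(\omega,B)$, and put $\mu=\EE h^\omega$, $d=M_Bh^\omega-\mu$ and $\zeta=(M_Bh^\omega)^2-\mu^2$. Then $\EE\zeta=\|d\|_2^2$ and $|\zeta|\le\min(1,2|d|)$. Let $\bar g=\EE[M_Bg^\omega\mid X_{e\cap A}]$ and $w=\sqrt{\bar g}-1$. The squared Hellinger distance is at most the relative entropy, so by \eqref{chain},
\[
\|w\|_2^2\le\min\{2,\Ent(\bar g)\}\le2\sum_{i\in e}\min(1,s_i).
\]
Since $\zeta$ depends only on the variables in $(e\cap A)\setminus B$,
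\[
\EE[g^\omega\zeta]=\EE[(1+w)^2\zeta]\ge\|d\|_2^2-4\|w\|_2\|d\|_2-\|w\|_2^2\ge\tfrac12\|d\|_2^2-9\|w\|_2^2 .
\]
The average of the left side over $(\omega,B)$ is $Q_{\ell+3r}-Q_\ell$, where $Q_\ell=\EE_\ell\EE[g(M_Ah)^2]\in[0,1]$. Summing over $\ell$ gives $\sum_\ell\EE_\ell v_\omega^2\le6r+36\tau(e)$, which proves \eqref{variance}.

\medskip\noindent{\it Step 3: extrapolation.}
The restricted kernel $h^\omega$ need not be degenerate. We restore its rank by Richardson extrapolation. Let $\gamma_0,\ldots,\gamma_{r-1}$ solve the Vandermonde system
\begin{equation}\label{gamma}
\sum_{a=0}^{r-1}\gamma_a\,p(\lambda^a)=p(0)\qquad\mbox{for all polynomials $p$ of degree less than $r$}.
\end{equation}
Put $\gamma_{-1}=\gamma_r=0$. For $0\le a\le r$, let $\beta_a=\gamma_{a-1}-\gamma_a$ and $\rho_a=2(1-\lambda^a)\in[0,\frac12]$. By \eqref{gamma}, $\sum_a\beta_a p(\lambda^a)=0$ for the same polynomials $p$, and hence
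\begin{equation}\label{beta}
\sum_{a=0}^r\beta_a\rho_a^j=0\qquad(0\le j<r).
\end{equation}

Let $u(t)=\EE[g\,T_{1-t}h]$ and $Y_\ell=\sum_a\gamma_au(\lambda^{\ell+a})$. Since $u$ is a polynomial and $\sum_a\gamma_a=1$, we have $Y_\ell\to u(0)=\EE[gh]$. A $\lambda^a$-random subset of a $\lambda^\ell$-random set is $\lambda^{\ell+a}$-random, and $T_{1-\lambda^a}=T_{1/2}T_{\rho_a}$. Therefore
\[
u(\lambda^{\ell+a})=\EE_\ell\EE[g^\omega\,T_{1-\lambda^a}h^\omega]=\EE_\ell\EE[(f^\omega)^2\,T_{\rho_a}h^\omega].
\]
Writing $\EE[gh]=Y_0+\sum_{\ell\ge0}(Y_{\ell+1}-Y_\ell)$, we obtain
\begin{equation}\label{expansion}
\EE[gh]=\EE[f^2\psi]+\sum_{\ell\ge0}\EE_\ell\EE[(f^\omega)^2\psi^\omega],
\quad
\psi=\sum_a\gamma_aT_{\rho_a}h,\quad \psi^\omega=\sum_a\beta_aT_{\rho_a}h^\omega ,
\end{equation}
where $f=(T_{1/2}g)^{1/2}$ is the function $f^\omega$ of level $0$.

The functions $\psi$ and $\psi^\omega$ depend only on variables in $e$ and are bounded by $C$. Both have rank at least $r$: the first because $h$ does, and the second by \eqref{beta}. Since $\rho_a\le\frac12$, we also have $\|\psi^\omega\|_2\le Cv_\omega$.

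\medskip\noindent{\it Step 4: summing over the levels.}
For $W\subset e$ and $a\ge1$, let $P_a(W)=\sum_\ell\PP(|\cS_\ell\cap W|\ge a)$. Apply Lemma~\ref{lem:form} to each term of \eqref{expansion}. In doing so we use one $\frac12$-random set $Z\subset e$ throughout, intersected with $A$. Then apply Cauchy--Schwarz over $(\ell,\omega)$. By \eqref{light} and \eqref{variance},
\begin{equation}\label{summed}
|\EE[gh]|\le C\,P_r(e)^{1/2}+C\,\EE_Z\sum_{\alpha=1}^{r-1}\{P_\alpha(Z)\,P_{r-\alpha}(e\setminus Z)\}^{1/2}.
\end{equation}
If the probabilities of independent events add up to $s$, their union has probability at least $1-\ee^{-s}\ge s/(1+s)$. So \eqref{light} gives $P_a(W)\le C\,\PP(|R'\cap W|\ge a)$. Consequently $P_r(e)\le C\,\PP(|\tilde R\cap e|\ge r)$, and for each $Z$,
\[
P_\alpha(Z)P_{r-\alpha}(e\setminus Z)\le C\,\PP\bigl(|R'\cap Z|\ge\alpha,\ |R''\cap(e\setminus Z)|\ge r-\alpha\bigr)\le C\,\PP(|\tilde R\cap e|\ge r).
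\]
Together with \eqref{summed}, this proves \eqref{shearer} for $\tilde R$.

\medskip\noindent{\it Step 5: reducing the size to $q$.}
Let $\xi=\max(1,|\tilde R|/q)^r$, so that $\EE\xi\le C$ by \eqref{moment}. Draw a set from the law of $\tilde R$ reweighted by $\xi/\EE\xi$. If it has at most $q$ elements, call it $R$. Otherwise let $R$ be a uniformly random $q$-subset of it. Since $q\ge r$, any $r$ given elements are all retained with probability at least $r!/(r^r\xi)$. Hence, for every $e$,
\[
\PP(|R\cap e|\ge r)\ge\frac{r!}{r^r\,\EE\xi}\,\PP(|\tilde R\cap e|\ge r).
\]
This completes the proof.
\end{proof}

To use Theorem~\ref{thm:main}, one only has to count edges. For each $j\le r$, an edge counted by $K_r(q)$ contains one of the $j$-subsets of $R$, so $K_r(q)\le q^j\Delta_j$. This gives an inequality in which the design enters only through its codegrees.

\begin{cor}[Codegree inequality]\label{cor:codegree}
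Under the assumptions of Theorem~\ref{thm:main}(a), for all $t>0$,
\[
\PP(U>t)\le \ee^r\exp\biggl\{-c\max_{1\le j\le r}\Bigl(\frac{t^2}{\Delta_j\sum_{e\in E}b_e^2}\Bigr)^{1/j}\biggr\}.
\]
\end{cor}

\begin{proof}
Fix $j$ and let $x=\{t^2/(C_r^2\Delta_j\sum_eb_e^2)\}^{1/j}$. If $x\ge r$, Theorem~\ref{thm:main} with $q=\lfloor x\rfloor$ gives $\PP(U>t)\le\ee^{r-x}$. If $x<r$, the same bound is trivial.
\end{proof}

The term $j=1$ is the Finner bound, up to constants. The term $j=r$ is the tail of a chaos of order $r$. Thus the rank of the kernels plays the role usually played by their order.

We give three examples. In each of them, the kernels have rank at least $r$ and $|h_e|\le1$. The first is the complete $m$-uniform hypergraph, for which $\Delta_r/N\le(m/n)^r$.

\begin{cor}[Complete hypergraph]\label{cor:complete}
For all $r\le m\le n$ and $t>0$,
\[
\PP(U/N>t)\le\ee^r\exp\{-c\,(n/m)\,t^{2/r}\}.
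\]
\end{cor}

The second is a linear hypergraph, in which two edges share at most one vertex, so that $\Delta_2=1$.

\begin{cor}[Linear hypergraph]\label{cor:linear}
If $H$ is linear and $r=2$, then $\PP(U>t\sqrt N)\le\ee^{2-ct}$ for all $t>0$, with an absolute constant $c$.
\end{cor}

For instance, let the edges be the lines of the projective plane over a field with $s$ elements. Then $\chi'(H)=N=s^2+s+1$ and $m=\Delta_1=s+1$. At probability level $\ee^{-q}$, the bound \eqref{coloring} is vacuous, and Finner's inequality gives a deviation of order $N^{3/4}\sqrt q$. Corollary~\ref{cor:linear} gives $Cq\sqrt N$, which is the scale of $N$ independent terms, although every two terms share a variable.

The third example is a random design, in the spirit of \citet{blom1976}. The kernels may be chosen after the design has been drawn.

\begin{cor}[Random hypergraph]\label{cor:random}
Let $n\ge2$, and let the $N$ edges be independent uniform $m$-subsets of $V$. With probability at least $1-1/n$, the hypergraph is such that, for all kernels as above and all integers $q\ge r$,
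\[
\PP\biggl(\frac UN>C\Bigl(\frac{qm}{n}\Bigr)^{r/2}+C\sqrt{\frac{q\log n}{N}}\ \biggm|\ H\biggr)\le\ee^{-q}.
\]
\end{cor}

\begin{proof}
For a fixed $q$-set $R$, the number of edges with $|e\cap R|\ge r$ is binomial, with mean at most $\mu_q=N(qm/n)^r$. By the Chernoff bound, it exceeds $2\mu_q+3q\log n$ with probability at most $n^{-3q}$. Since $\sum_{q\ge1}n^{q}n^{-3q}\le1/n$, with the stated probability we have $K_r(q)\le2\mu_q+3q\log n$ for all $q$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Extensions}\label{sec:Ext}

Degenerate statistics usually arise as remainders in the Hoeffding expansion. The remainder of a bounded kernel is not bounded uniformly in $m$, so Theorem~\ref{thm:main} does not apply to it directly. We first handle such remainders and then remove the boundedness assumption.

\subsection{Hoeffding expansions of non-degenerate statistics}

Write $h^{=j}=\sum_{|S|=j}h_S$ and $h^{\ge r}=\sum_{|S|\ge r}h_S$. Then $U^{\ge r}=\sum_eh_e^{\ge r}$ is the error made when the Hoeffding expansion of $U$ is stopped at level $r-1$. Put
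\[
\eta=(q^r\Delta_r/N)^{1/2}.
\]

\begin{thm}[Hoeffding remainder]\label{thm:remainder}
Suppose only that $|h_e|\le b$ for all $e\in E$. Then, for all integers $q\ge r\ge1$,
\[
\PP\bigl(U^{\ge r}/N>Cb(\eta+\eta^2)\bigr)\le\ee^{-q}.
\]
\end{thm}

\begin{proof}
Take $b=1$. As before, it suffices to show that $\EE[gU^{\ge r}]\le CN(\eta+\eta^2)$ for every density with $\frac12\le g\le\ee^q$. With the coefficients of Step~3, let
\[
\psi_e=\sum_a\gamma_aT_{\rho_a}h_e,\qquad \tilde h_e=h_e-T_{1/2}\psi_e .
\]
Both functions are bounded by $C$, and $\tilde h_e$ has rank at least $r$ by \eqref{gamma}. Thus $h_e^{\ge r}=\tilde h_e+T_{1/2}\psi_e^{\ge r}$. Theorem~\ref{thm:set} gives $\sum_e|\EE[g\tilde h_e]|\le C\{NK_r(q)\}^{1/2}\le CN\eta$.

Let $f=(T_{1/2}g)^{1/2}$, let $\cS,\cS'$ be independent spectral samples of $f$, and put
\[
\nu_e=\EE\binom{|(\cS\cup\cS')\cap e|}{r}.
\]
By Lemma~\ref{lem:size}, $\sum_e\nu_e\le\Delta_r\,\EE|\cS\cup\cS'|^r\le CN\eta^2$. It is therefore enough to prove that, for every function $\psi$ of $X_e$ with $|\psi|\le1$,
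\begin{equation}\label{goal}
|\EE[f^2\psi^{\ge r}]|\le C(\nu_e^{1/2}+\nu_e).
\end{equation}

Say that $F$ has {\it $e$-degree at most $a$} if $F_S=0$ whenever $|S\cap e|>a$. We claim that if $F$ and $F'$ are bounded and have $e$-degree at most $a$, where $a\ge1$, then
\begin{equation}\label{cauchy}
|\EE[\psi^{=j}FF']|\le\ee^4a^j\|F\|_2\|F'\|_2 .
\end{equation}
Let $T_z^I$ be the noise operator, with a complex parameter $z$, acting on the variables in $I$. For a single variable, with $D=\mathrm{Id}-M$, direct expansion gives
\[
T_z(FF')=(T_zF)(T_zF')+(z-z^2)(DF)(DF')+(1-z)M[(DF)(DF')].
\]
Applying this to each variable in $e$ yields
\[
T_z^e(FF')=\sum_{I\sqcup J\sqcup W=e}(z-z^2)^{|J|}(1-z)^{|W|}\,M_W\bigl[(T_z^ID_{J\cup W}F)(T_z^ID_{J\cup W}F')\bigr].
\]
Put $\vartheta=|z|^2+|z-z^2|+|1-z|$. By Cauchy--Schwarz and orthogonality,
\[
\|T_z^e(FF')\|_1\le\Bigl(\sum_S\vartheta^{|S\cap e|}\|F_S\|_2^2\Bigr)^{1/2}\Bigl(\sum_S\vartheta^{|S\cap e|}\|F'_S\|_2^2\Bigr)^{1/2}.
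\]
On the circle $|z|=1/a$ we have $\vartheta\le1+4/a$. There, the polynomial $\sum_jz^j\EE[\psi^{=j}FF']=\EE[\psi\,T_z^e(FF')]$ is bounded by $\ee^4\|F\|_2\|F'\|_2$. Cauchy's estimate gives \eqref{cauchy}.

Multiplication by $\psi^{=j}$ raises the $e$-degree by at most $j$. Since $\psi^{\ge r}=\psi-\sum_{j<r}\psi^{=j}$, it follows from \eqref{cauchy} that $|\EE[\psi^{\ge r}FF']|\le C\|F\|_2\|F'\|_2$ as soon as one of $F,F'$ has $e$-degree less than $r$. Now decompose $\EE[f^2\psi^{\ge r}]$ as in \eqref{split}. Both $p_r(e)$ and $p_\alpha(Z)p_{r-\alpha}(e\setminus Z)$ are at most $\nu_e$. Hence the proof of Lemma~\ref{lem:form} bounds every term that involves $f^0$ or $f^{\rm lo}$ by $C\nu_e^{1/2}$.

For the remaining term, let $f^{(a)}=\sum_{|S\cap e|=a}f_S$. Then $\EE[\psi^{=j}f^{(a)}f^{(a')}]=0$ if $|a-a'|>j$, so \eqref{cauchy} gives
\[
|\EE[\psi^{\ge r}(f^{\rm hi})^2]|\le C\sum_{a\ge r}a^{r-1}\|f^{(a)}\|_2^2\le C\,\EE\binom{|\cS\cap e|}{r}\le C\nu_e .
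\]
This proves \eqref{goal}.
\end{proof}

For the complete hypergraph, $\eta\le(qm/n)^{r/2}$. When $qm\le n$, each further level of the expansion therefore improves the bound by a factor of order $(qm/n)^{1/2}$.

The case $r=2$ addresses the other limitation noted by \citet{ke2026}, namely that the coloring bounds involve the marginal variances of the kernels. Let $v=\sum_i\Var(\EE[U\mid X_i])$ be the variance of the H\'ajek projection.

\begin{cor}[Bernstein-type]\label{cor:bernstein}
Suppose $|h_e|\le b$ for all $e\in E$. There is an absolute constant $C$ such that, for all integers $q\ge2$,
\[
\PP\Bigl(U-\EE U>\sqrt{2vq}+Cbq\bigl(\Delta_1+\sqrt{\Delta_2N}\bigr)\Bigr)\le2\ee^{-q}.
\]
\end{cor}

\begin{proof}
Take $r=2$. If $\eta>1$, the claim follows from $U-\EE U\le2bN$. Otherwise, write $U-\EE U=U^{=1}+U^{\ge2}$. The first part is a sum of independent centered variables bounded by $2b\Delta_1$, with total variance $v$. Apply Bernstein's inequality to it, and Theorem~\ref{thm:remainder} to the second part.
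\end{proof}

\subsection{Sub-Gaussian kernels}

Because Theorem~\ref{thm:remainder} assumes no degeneracy, it can be combined with truncation.

\begin{cor}\label{cor:subgaussian}
Suppose $\EE\exp\{s(h_e-\EE h_e)\}\le\exp(s^2\sigma^2/2)$ for all $s\in\mathbb R$ and $e\in E$. Then, for all integers $q\ge r\ge1$,
\[
\PP\bigl(U^{\ge r}/N>C\sigma\sqrt q\,(\eta+\eta^2)\bigr)\le2\ee^{-q}.
\]
\end{cor}

\begin{proof}
We may assume $\EE h_e=0$. Let $b=2\sigma\sqrt q$ and $k_e=h_e\mathbf 1_{\{|h_e|>b\}}$. Theorem~\ref{thm:remainder} applies to the kernels $h_e-k_e$. Moreover,
\[
\|k_e\|_2^2\le(\EE h_e^4)^{1/2}\,\PP(|h_e|>b)^{1/2}\le C\sigma^2\ee^{-q}.
\]
A set $S$ with $|S|\ge r$ lies in at most $\Delta_r$ edges. Orthogonality and Cauchy--Schwarz thus give $\|\sum_ek_e^{\ge r}\|_2^2\le C\Delta_rN\sigma^2\ee^{-q}$. By Chebyshev's inequality, $\sum_ek_e^{\ge r}$ exceeds $C\sigma N\eta$ with probability at most $\ee^{-q}$.
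\end{proof}

\section{Discussion}\label{sec:Discuss}

For bounded kernels of any rank, Theorem~\ref{thm:main} identifies the best possible replacement for $q\chi'(H)$ in \eqref{coloring}, on every hypergraph and up to a factor depending only on the rank. It also gives a rule for choosing a design: to protect against deviations of probability $\ee^{-q}$, one should make sure that no $q$ observations appear $r$ at a time in many edges. The size of the edges matters only through this count.

The optimality statement is a worst case over the bounds $b_e$ with a given sum of squares. For prescribed $b_e$, the same proof allows $K_r(q)\sum_eb_e^2$ to be replaced by
\[
\Bigl(\max_{|R|\le q}\ \sum_{e:\,|e\cap R|\ge r}w_e\Bigr)\sum_{e\in E}\frac{b_e^2}{w_e}
\]
for any positive weights $w_e$. We do not claim that the best choice of weights is sharp for each fixed vector $(b_e)$. We have also made no attempt to optimize the growth of $C_r$.

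Boundedness cannot simply be dropped from Theorem~\ref{thm:main}. Take a star with $q$ leaves, a standard Gaussian variable at the center, random signs at the leaves, and product kernels. Each kernel is standard Gaussian and has rank $2$. The sum reaches $q^{3/2}$ with probability at least $\ee^{-Cq}$, whereas $\{NK_2(q')\}^{1/2}\le q$ for every $q'$. Corollary~\ref{cor:subgaussian} gives a bound for such kernels that is free of the order, but we do not expect it to be sharp. Finding the exact counterpart of $K_r(q)$ for sub-Gaussian kernels of unbounded order is a natural next problem.

\begin{thebibliography}{99}

\bibitem[Adamczak(2006)]{adamczak2006}
Adamczak, R. (2006). Moment inequalities for U-statistics. {\it Annals of Probability} 34, 2288--2314.

\bibitem[Benjamini et~al.(1999)]{benjamini1999}
Benjamini, I., G. Kalai, and O. Schramm (1999). Noise sensitivity of Boolean functions and applications to percolation. {\it Publications Math\'ematiques de l'IH\'ES} 90, 5--43.

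\bibitem[Blei(2001)]{blei2001}
Blei, R. (2001). {\it Analysis in Integer and Fractional Dimensions}. Cambridge University Press.

\bibitem[Blei and Janson(2004)]{bleijanson2004}
Blei, R. and S. Janson (2004). Rademacher chaos: tail estimates versus limit theorems. {\it Arkiv f\"or Matematik} 42, 13--29.

\bibitem[Blom(1976)]{blom1976}
Blom, G. (1976). Some properties of incomplete U-statistics. {\it Biometrika} 63, 573--580.

\bibitem[Bonami(1970)]{bonami1970}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. {\it Annales de l'Institut Fourier} 20, 335--402.

\bibitem[Chung et~al.(1986)]{chung1986}
Chung, F. R. K., R. L. Graham, P. Frankl, and J. B. Shearer (1986). Some intersection theorems for ordered sets and graphs. {\it Journal of Combinatorial Theory, Series A} 43, 23--37.

\bibitem[de~la Pe\~na and Gin\'e(1999)]{delapena1999}
de la Pe\~na, V. H. and E. Gin\'e (1999). {\it Decoupling: From Dependence to Independence}. Springer.

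\bibitem[Finner(1992)]{finner1992}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Annals of Probability} 20, 1893--1901.

\bibitem[Gavinsky et~al.(2015)]{gavinsky2015}
Gavinsky, D., S. Lovett, M. Saks, and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. {\it Random Structures \& Algorithms} 47, 99--108.

\bibitem[Gin\'e et~al.(2000)]{gine2000}
Gin\'e, E., R. Lata{\l}a, and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association} 58, 13--30.

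\bibitem[Janson(2004)]{janson2004}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. {\it Random Structures \& Algorithms} 24, 234--248.

\bibitem[Kahn et~al.(1988)]{kkl1988}
Kahn, J., G. Kalai, and N. Linial (1988). The influence of variables on Boolean functions. In {\it Proceedings of the 29th Symposium on Foundations of Computer Science}, 68--80.

\bibitem[Ke(2026)]{ke2026}
Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

\bibitem[Maurer(2022)]{maurer2022}
Maurer, A. (2022). Exponential finite sample bounds for incomplete U-statistics. arXiv preprint.

\bibitem[Meller(2026)]{meller2026}
Meller, R. (2026). Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.

\bibitem[Ritzwoller and Syrgkanis(2024)]{ritzwoller2024}
Ritzwoller, D. M. and V. Syrgkanis (2024). Simultaneous inference for local structural parameters with random forests. arXiv:2405.07860.

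\bibitem[Song et~al.(2019)]{song2019}
Song, Y., X. Chen, and K. Kato (2019). Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. {\it Electronic Journal of Statistics} 13, 4794--4848.

\bibitem[Unruh(2007)]{unruh2007}
Unruh, D. (2007). Random oracles and auxiliary input. In {\it Advances in Cryptology (CRYPTO 2007)}, 205--223.

\bibitem[Wang et~al.(2017)]{wang2017}
Wang, Y., Z.-C. Guo, and J. Ramon (2017). Learning from networked examples. In {\it Proceedings of the 28th International Conference on Algorithmic Learning Theory}. arXiv:1405.2600.

\bibitem[Wein et~al.(2019)]{wein2019}
Wein, A. S., A. El Alaoui, and C. Moore (2019). The Kikuchi hierarchy and tensor PCA. In {\it Proceedings of the 60th Symposium on Foundations of Computer Science}, 1446--1468.

\end{thebibliography}

\end{document}
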